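# Simes tests in group sequential trials with nonnegative correlations: an exact criterion and a half-information threshold for O'Brien–Fleming spending

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple one-sided hypotheses are considered in a group sequential trial whose test statistics come from nonnegatively correlated Brownian motions observed at fixed times. Graphical procedures for such trials apply Bonferroni tests to repeated or sequential p-values. The question is whether the more powerful Simes test may be used instead. A condition on the boundaries of a single hypothesis is derived. It is necessary and sufficient for the weighted Simes inequality to hold in every trial whose other hypotheses satisfy it. The main result concerns the O'Brien–Fleming spending function of Lan and DeMets at levels $\alpha\le0.05$. If no efficacy analysis takes place before half of the information, the inequality holds for any number of hypotheses and stages. For arbitrary analysis times, the size at $\alpha=0.025$ is below $0.0252$. The threshold one half is sharp if other hypotheses may use spending functions proportional to the level: with a single, earlier interim analysis, the inequality can fail at all sufficiently small levels. Under the half-information condition, group sequential Hochberg, Hommel and graphical Simes procedures control the family-wise error rate. The corresponding simultaneous confidence bounds are never smaller than the Bonferroni-based ones.

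## 1 Introduction

Confirmatory trials often test several hypotheses at several time points. Maurer and Bretz (2013) extended the graphical tests of Bretz et al. (2009) to such group sequential designs (GSD). Kluge and Brannath (2026) added informative simultaneous confidence intervals. They also discussed whether a decision should rest on the *repeated* p-value of the current stage or on the *sequential* p-value, which looks back at all stages. All these procedures control the family-wise error rate (FWER) for the same reason: they are at least as conservative as weighted Bonferroni tests applied to the final sequential p-values.

In a single-stage trial with nonnegatively correlated normal statistics, the Bonferroni test can be replaced by the test of Simes (1986) without knowing the correlations (Sarkar, 1998; Benjamini and Yekutieli, 2001). This justifies the procedures of Hochberg (1988) and Hommel (1988) and the graphical Simes tests of Bretz et al. (2011). Group sequential versions have been proposed, for instance by Tamhane et al. (2021) and Luo and Quan (2023). The former study the FWER by simulation and prove its control in a special case. We know of no proof that covers general nonnegative correlations and the widely used O'Brien–Fleming (OBF) spending function of Lan and DeMets (1983).

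The difficulty comes from looking back. A small sequential p-value means that a boundary was crossed at *some* stage, and the stage that is likely to be responsible changes with the level. A smaller p-value therefore need not indicate larger data at every stage. For anytime-valid p-values from e-processes, the Simes test is known to fail even for positively dependent measurements (arXiv:2612.26661).

This paper determines when the Simes test is valid for sequential p-values from error spending designs. We assume nonnegatively correlated Brownian motions and fixed analysis times, and obtain three results.

1. Validity is characterized by finitely many inequalities per level, one for each set of stages. They involve neither the correlations nor the number of hypotheses.
2. If a higher level shifts the spending towards the earlier stages, only $K-1$ of these inequalities are needed for $K$ stages.
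3. For OBF spending and levels up to $0.05$, they hold for every schedule that starts at or after half of the information. No smaller fraction has this property.

The proof also shows that the OBF nominal levels increase with the level on all of $(0,1)$. Kluge and Brannath (2026) use this monotonicity up to the level $0.5$ for their median-conservative estimators, whereas the argument of Maurer and Bretz (2013) covers $(0,0.318)$.

Section 2 gives the set-up, Section 3 the criterion and Section 4 the result for OBF spending. Section 5 treats graphical tests and confidence bounds, and Section 6 contains a discussion. The longer proofs are in the Appendix.

## 2 Simes tests for GSD

### 2.1 Set-up

We test $H_j:\theta_j\le0$, $1\le j\le m$, at a level $\alpha\in(0,1)$. Let $(B_1,\dots,B_m)$ be a Brownian motion with standard components and correlations $\rho_{ij}\ge0$. Hypothesis $H_j$ is analysed at fixed times $0<u_{j,1}<\dots<u_{j,K_j}$, with information $I_{j,k}$ proportional to $u_{j,k}$ and test statistics
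$$
Z_{j,k}=\theta_j\sqrt{I_{j,k}}+B_j(u_{j,k})/\sqrt{u_{j,k}}. \tag{1}
$$
This is the usual normal model for nonnegatively correlated endpoints, for a shared control with fixed allocation ratios, and for overlapping populations with fixed prevalences. Futility stops are non-binding.

We write $\bar\Phi=1-\Phi$, $\Lambda=\varphi/\bar\Phi$ for the normal hazard rate, and $\varphi_t$ for the $\mathcal N(0,t)$ density.

Consider one hypothesis and drop the index $j$. Put $t_k=u_k/u_K$, $t_0=0$ and $W_k=\sqrt{t_k}Z_k$. Under $\theta=0$, which is assumed unless stated otherwise, $W_k=W(t_k)$ for a standard Brownian motion $W$. At level $\gamma$, a spending function gives cumulative levels $a_k=a(\gamma,t_k)$, with $a_0=0$ and $a_K=\gamma$, and spent levels $\alpha_k=a_k-a_{k-1}$. The boundaries $b_k=b_k(\gamma)$ are defined by
$$
N=\{k:W_k\ge b_k\},\qquad \tau=\min N,\qquad \mathbb P(\tau=k)=\alpha_k ,
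$$
where $\min\varnothing=\infty$. The nominal levels are $\bar\Phi(b_k/\sqrt{t_k})$.

We assume that each $\alpha_k(\gamma)$ is positive and has a continuous, positive derivative $\alpha_k'$ on $(0,\alpha]$. Then $b_k$ is continuously differentiable by the implicit function theorem. It is also strictly decreasing (Maurer and Bretz, 2013; see also (8) below).

The repeated p-value $p^r_k$ is the level $\gamma$ at which $W_k=b_k(\gamma)$. Values above $\alpha$ play no role and may be set to $1$. The sequential p-value is $p_k^s=\min_{l\le k}p^r_l$ (Liu and Anderson, 2008). We abbreviate $P=p_K^s$. For $\gamma\le\alpha$, the event $\{P\le\gamma\}=\{N\ne\varnothing\}$ has probability $\gamma$.

We call $\kappa_k=\gamma\alpha_k'/\alpha_k$ the *elasticity* of stage $k$. Two kinds of spending functions are of particular interest.

*Proportional spending* means $a(\gamma,t)=\gamma f(t)$ with $f$ strictly increasing, as in the Pocock-type and power families. Here all $\kappa_k$ equal $1$.

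*OBF spending* means
$$
a(\gamma,t)=2\bar\Phi(c/\sqrt t),\qquad c=c(\gamma)=\bar\Phi^{-1}(\gamma/2).
$$
Here $\alpha_k=\int_{t_{k-1}}^{t_k}c\,t^{-3/2}\varphi(c/\sqrt t)\,dt$. Hence $\kappa_k$ is a weighted mean of $(c/t-1/c)/\Lambda(c)$ over $(t_{k-1},t_k]$, and $\kappa_1\ge\dots\ge\kappa_K>0$ for $c>1$.

### 2.2 The weighted Simes test

Let $w_j\ge0$ with $\sum_jw_j\le1$. The weighted Simes test (Benjamini and Hochberg, 1997) rejects $H_1\cap\dots\cap H_m$ if
$$
P_j\le\alpha\sum_{i:\,P_i\le P_j}w_i\quad\text{for some } j. \tag{2}
$$
It rejects whenever the weighted Bonferroni test does, and a rejection persists when p-values decrease. Its size is therefore attained at $\theta=0$. We say that the *Simes inequality* holds if the size is at most $\alpha$.

**Example.** Two endpoints are tested with the Holm graph at $\alpha=0.025$, using OBF spending and one interim analysis at $t_1=1/2$. Suppose that both interim repeated p-values exceed $\alpha$ and that both final unadjusted p-values equal $0.02$. The final nominal level lies between $\gamma-a(\gamma,1/2)$ and $\gamma$, so it exceeds $0.023$ for $\gamma=0.025$. Both sequential p-values thus lie in $(0.0125,0.025]$. The Bonferroni graph rejects nothing, while the closed Simes test rejects both hypotheses.

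## 3 An exact criterion

For one hypothesis and a level $\gamma$, put
$$
\pi_k=-b_k'(\gamma)\,\varphi_{t_k}(b_k)\,\mathbb P(W_l<b_l\text{ for all }l\ne k\mid W_k=b_k).
$$
Differentiating $\mathbb P(N\neq\varnothing)=\gamma$ gives $\sum_k\pi_k=1$. One can read $\pi_k$ as the probability that stage $k$ supplies the sequential p-value, given that this p-value equals $\gamma$. We write $\pi(S)=\sum_{k\in S}\pi_k$ and $\mathbb P^*=\mathbb P(\,\cdot\mid N\ne\varnothing)$.

**Definition 1.** The *defect* of the design at level $\gamma$ is
$$
\delta(\gamma)=\max_{S\subseteq\{1,\dots,K\}}\big\{\pi(S)-\mathbb P^*(N\cap S\ne\varnothing)\big\}\ \ge 0 .
$$

A defect of zero is a condition like the one in Hall's marriage theorem. No set of stages may supply a borderline result more often than it contains a crossing among the significant results.

**Theorem 2.** *Assume model (1).*

*(a) The size of the test (2) is at most*
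$$
\alpha\sum_{j:\,w_j>0}w_j\Big(1+\int_{w_j\alpha}^{\alpha}\frac{\delta_j(\gamma)}{\gamma}\,d\gamma\Big).
$$

*(b) Suppose that $\delta_1(\alpha)>0$. Then there are a second hypothesis with proportional spending, a correlation $\rho_{12}\in(0,1)$ and weights with $w_1+w_2=1$ for which the size exceeds $\alpha$.*

The proof is in Appendix A. To compute the defect, put $X_k=W_k-b_k$. Let $A_l$ be the stage at which $X_l,\dots,X_K$ is maximal, and let $A=A_1$.

**Lemma 3.** *We have*
$$
\pi_k=\sum_{l\le k}\alpha_l'\,\mathbb P(A_l=k)=\mathbb E^*[\kappa_\tau;\,A=k].
$$

Since $A\in N$ whenever $N\neq\varnothing$, proportional spending has defect zero. Theorem 2 is therefore an equivalence. A design has defect zero on $(0,\alpha_0]$ if and only if, for every $\alpha\le\alpha_0$, the Simes inequality holds in every trial (1) that combines it with designs of defect zero.

For non-proportional spending there are $2^K$ sets to consider. The next theorem removes most of them.

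**Theorem 4.** *If $\kappa_1\ge\dots\ge\kappa_K$ at level $\gamma$, then*
$$
\delta(\gamma)=\max_{1\le n\le K}\{\pi_1+\dots+\pi_n-a_n/\gamma\}.
$$

The term with $n=K$ is zero, so $K-1$ inequalities remain. Lemma 3 and Theorem 4 are proved in Appendix B.

## 4 O'Brien–Fleming spending

In this section $a$ denotes the OBF spending function.

**Theorem 5.** *Assume model (1) and $\alpha\le0.05$. Let each hypothesis use either OBF or proportional spending. The number of hypotheses, the numbers of stages and the weights are arbitrary.*

*(a) If every hypothesis with OBF spending has $t_{j,1}\ge1/2$, the Simes inequality holds.*

*(b) For arbitrary analysis times, the size is at most*
$$
\alpha+0.56\,\frac{a(\alpha,1/2)}{c(\alpha)^2}.
$$
*For $\alpha=0.025$ this is less than $0.0252$.*

*(c) Let $H_1$ use OBF spending with two stages and $t_1<1/2$. For every sufficiently small $\alpha$, the Simes inequality fails for suitable weights and a suitable positively correlated second hypothesis with proportional spending. For $t_1=1/3$ this happens at $\alpha=0.025$.*

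By Theorem 4, only the sets $S=\{1,\dots,n\}$ have to be examined. For such a set, we show that the least favourable schedule monitors continuously up to $t_n$ and then only once more, at the end. That schedule can be analysed with the reflection principle. This gives part (b) of the following proposition.

**Proposition 6.** *Consider OBF spending with arbitrary analysis times.*

*(a) We have $db_k/dc\ge1$ for all $c>0$. In particular, all nominal levels are strictly increasing in $\gamma\in(0,1)$.*

*(b) For $\gamma\le0.05$ and $n<K$,*
$$
\pi_1+\dots+\pi_n\le\max\{t_n,1/2\}\;a_n'(\gamma).
$$

The proof is in Appendix C.

*Proof of Theorem 5.* For $x>0$ we have $\Lambda(x)>x$, and $\Lambda(x)/x$ decreases to $1$. Therefore
$$
\frac{c}{t\,\Lambda(c)}\le\frac{\gamma\,\partial_\gamma a(\gamma,t)}{a(\gamma,t)}=\frac{\Lambda(c/\sqrt t)}{\sqrt t\,\Lambda(c)}\le\frac1t , \tag{3}
$$
and $c/\Lambda(c)\ge0.838$ for $\gamma\le0.05$. Theorem 4 and Proposition 6(b) give
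$$
\delta(\gamma)\le\max_n\Big(\frac1{2t_n}-1\Big)_+\frac{a(\gamma,t_n)}{\gamma}. \tag{4}
$$
Together with Theorem 2(a), this proves (a).

For (b), let $t<1/2$ and $x=1/(2t)-1$. Since $\bar\Phi/\varphi$ decreases, $a(\gamma,t)\le a(\gamma,1/2)e^{-c^2x}$. Also $xe^{-c^2x}\le1/(ec^2)$. With $r(\gamma)=a(\gamma,1/2)/\gamma$, inequality (4) yields $\delta(\gamma)\le r(\gamma)/(e\,c(\alpha)^2)$ for $\gamma\le\alpha$. By (3), $\gamma r'/r\ge2\cdot0.838-1>2/3$. Hence $\int_0^\alpha r(\gamma)\gamma^{-1}d\gamma\le1.5\,r(\alpha)$. The bound now follows from Theorem 2(a) and $1.5/e<0.56$. For $\alpha=0.025$ we have $c^2>5.02$ and $a(\alpha,1/2)<0.00153$.

For (c), Lemma 3 gives $\pi_1=a_1'\,\Phi\big((b_2-b_1)/\sqrt{1-t_1}\big)$. Since $b_2\ge\bar\Phi^{-1}(\gamma)$, (3) implies
$$
\frac{\pi_1}{a_1/\gamma}\ge\frac{c}{t_1\Lambda(c)}\;\Phi\Big(\frac{\bar\Phi^{-1}(\gamma)-b_1}{\sqrt{1-t_1}}\Big).
$$
We have $b_1\le c$, and $c-\bar\Phi^{-1}(\gamma)\to0$ as $\gamma\to0$. The lower limit of the right-hand side is thus at least $1/(2t_1)>1$. For $t_1=1/3$ and $\gamma=0.025$ we have $b_1<2.15$, and the two factors exceed $2.59$ and $0.40$. In both cases the defect is positive, and Theorem 2(b) applies. ∎

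## 5 Graphical tests and simultaneous confidence bounds

Let $\omega_j(J)$, $j\in J\subseteq\{1,\dots,m\}$, be the weights of a graphical test, and fix $\lambda\in\{r,s\}$. At each analysis, let $p_j^\lambda$ be the repeated or sequential p-value of $H_j$ at its latest stage of data collection, or $1$ before its first analysis.

The *graphical Simes procedure* tests each $H_J=\bigcap_{j\in J}H_j$ by (2), with the weights $\omega_j(J)$ and the p-values $p_j^\lambda$. A rejected intersection stays rejected. Hypothesis $H_j$ is rejected once all $H_J$ with $j\in J$ are rejected.

For confidence bounds, let $\alpha_j^\mu$, $\mu\in\mathbb R^m$, be the dual graph levels of Brannath et al. (2024). We only use that they are nonnegative, do not depend on the data and sum to $\alpha$. Let $p^\lambda_j(\mu_j)$ be the p-value computed from the statistics $Z_{j,k}-\mu_j\sqrt{I_{j,k}}$. The *Simes confidence set* consists of all $\mu$ for which (2) does not reject with the weights $\alpha_j^\mu/\alpha$ and the p-values $p_j^\lambda(\mu_j)$. Its component-wise infima are the lower confidence bounds.

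**Corollary 7.** *Under the assumptions of Theorem 5(a), the following holds however the data collection for each hypothesis is stopped.*

*(a) The graphical Simes procedure controls the FWER strongly at level $\alpha$. So do the Hochberg and Hommel procedures applied to the $p_j^\lambda$ at each analysis.*

*(b) On the same observed data, the graphical Simes procedure rejects every hypothesis that the procedure of Maurer and Bretz (2013) with the same $\lambda$ rejects, and does so no later.*

*(c) With probability at least $1-\alpha$, the Simes confidence sets contain $\theta$ at all analyses. Their lower bounds are at least as large as the informative bounds of Kluge and Brannath (2026) with the same $\lambda$.*

*Proof.* Let $P_j$ be the final sequential p-value that complete data collection would give. Then $p_j^\lambda\ge P_j$ at all times. A false rejection by a procedure in (a) requires that the Simes test rejects the intersection of the true hypotheses at some analysis. That test then also rejects with the $P_j$, which has probability at most $\alpha$ by Theorem 5(a).

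For (b), let $J$ contain a hypothesis rejected by the Bonferroni graph, and let $H_i$ be the first such hypothesis. When $H_i$ is rejected, the index set $I$ of the remaining hypotheses contains $J$. The monotonicity of graphical weights gives $p_i^\lambda\le\omega_i(I)\alpha\le\omega_i(J)\alpha$, so $H_J$ is rejected at that analysis.

For (c), apply the argument for (a) to the p-values shifted by the true $\theta$. The Simes confidence set is contained in the Bonferroni confidence set, whose projection defines the informative bounds. ∎

## 6 Summary and Discussion

In model (1), the validity of Simes tests with sequential p-values can be checked for each hypothesis separately, by means of its defect. For OBF spending and $\alpha\le0.05$, this leads to a simple rule. If the first efficacy analysis takes place at or after half of the information, the Bonferroni tests in a graphical GSD can be replaced by Simes tests without changing any boundary. With earlier analyses the inequality can fail, but the size at $\alpha=0.025$ stays below $0.0252$. For a given early schedule, Theorems 2 and 4 reduce the question to a numerical check, which is needed only for levels between $w_j\alpha$ and $\alpha$.

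The counterexamples in Theorem 5(c) combine OBF with proportional spending. Whether the inequality can fail when all hypotheses use OBF spending remains open. We have also not shown that the bounds of Corollary 7 increase strictly with the evidence, only that they are at least as large as bounds that do. Proposition 6(a) supplies the monotonicity of the nominal levels that the Bonferroni-based median-conservative estimators require. Simes-based estimators would need Theorem 5 at the level $0.5$, which our estimates do not reach. Correlations that change over time and data-dependent analysis times are not covered.

## Appendix

We use the following known facts.

**(F1)** The density of $(W_1,\dots,W_K)$ is multivariate totally positive of order two. Hence its conditional law on a product of intervals increases stochastically when the interval endpoints increase (Karlin and Rinott, 1980).

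**(F2)** Write $\nu\le_{lr}\tilde\nu$ if the density ratio of $\nu$ to $\tilde\nu$, with values in $[0,\infty]$, is nonincreasing. This order is preserved when both measures are convolved with the same normal law or restricted to $(0,\infty)$. It implies the stochastic order of the normalized measures (Karlin, 1968).

**(F3)** A $1$-Lipschitz function of a vector of independent $\mathcal N(0,\sigma^2)$ variables has the law of $\psi(\eta)$, where $\eta\sim\mathcal N(0,\sigma^2)$ and $\psi$ is nondecreasing and $1$-Lipschitz. This follows from the Gaussian isoperimetric inequality (Borell, 1975).

**(F4)** The hazard rate satisfies $\Lambda(x)>x$, $0<\Lambda'<1$ and $\Lambda''>0$ (Sampford, 1953).

**(F5)** Let $g$ change sign at most once, from $-$ to $+$, and let $\int g\,d\nu=0$. Then $\int g\psi\,d\nu\ge0$ for nondecreasing $\psi$. To see this, subtract from $\psi$ its value at the sign change.

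## A Proof of the criterion

**Lemma 8.** *Let $g=g(W_1,\dots,W_K)\in[0,1]$ be nondecreasing in each argument. For $0<\gamma_1<\gamma_2\le\alpha$,*
$$
\mathbb E[g\mid P\le\gamma_2]-\mathbb E[g\mid P\le\gamma_1]\le\int_{\gamma_1}^{\gamma_2}\frac{\delta(\gamma)}\gamma\,d\gamma .
$$

*Proof.* By smoothing we may assume that $g$ is continuous. Then $\Psi(\gamma)=\mathbb E[g;P\le\gamma]$ has the derivative $\Psi'=\sum_k\pi_kg_k$, where
$$
g_k=\mathbb E[g\mid W_k=b_k,\ W_l<b_l\text{ for }l\ne k].
$$
For $k\in T$, compare the box $\{N=T\}$ with the boxes $\{b_k-\varepsilon\le W_k<b_k,\ W_l<b_l\text{ for }l\neq k\}$. Letting $\varepsilon\to0$ in (F1) gives $\mathbb E[g\mid N=T]\ge g_k$. With $S_y=\{k:g_k>y\}$ it follows that
$$
\frac{\Psi}{\gamma}\ge\mathbb E^*\Big[\max_{k\in N}g_k\Big]=\int_0^1\mathbb P^*(N\cap S_y\ne\varnothing)\,dy\ge\int_0^1(\pi(S_y)-\delta)\,dy=\Psi'-\delta .
$$
Hence $(\Psi/\gamma)'\le\delta/\gamma$. ∎

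*Proof of Theorem 2(a).* We use the telescoping argument of Benjamini and Yekutieli (2001), in the form of Blanchard and Roquain (2008). Let $\theta=0$, and let $R$ be the largest $r\ge0$ with $\sum_iw_i1\{P_i\le\alpha r\}\ge r$. Equality holds at $r=R$. The test rejects if and only if $R>0$, and $R$ is nondecreasing in all test statistics. With $C_j=\alpha\max\{R,w_j\}$,
$$
\mathbb P(R>0)\le\alpha\sum_{j:\,w_j>0}w_j\,\mathbb E\big[1\{P_j\le C_j\}/C_j\big]. \tag{5}
$$
Fix $j$. The variable $C_j$ takes finitely many values $\gamma_1<\dots<\gamma_n$ in $[w_j\alpha,\alpha]$. The expectation in (5) equals
$$
\sum_{i}\mathbb P(C_j=\gamma_i\mid P_j\le\gamma_i)=1+\sum_{i\ge2}\big\{\mathbb P(C_j\ge\gamma_i\mid P_j\le\gamma_i)-\mathbb P(C_j\ge\gamma_i\mid P_j\le\gamma_{i-1})\big\}. \tag{6}
$$
The processes $B_l-\rho_{lj}B_j$ are jointly independent of $B_j$. Moreover, $B_j$ is the linear interpolation of its values at $0,u_{j,1},\dots,u_{j,K_j}$, continued as a constant, plus an independent process. Since $\rho_{lj}\ge0$, the vector of all statistics is a nonnegative linear function of $(Z_{j,k})_k$ plus an independent vector. Thus $\mathbb P(C_j\ge\gamma_i\mid (Z_{j,k})_k)$ is nondecreasing in each $Z_{j,k}$. Applying Lemma 8 to each difference in (6) proves the claim. ∎

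*Proof of Theorem 2(b).* At level $\alpha$, choose $S$ such that $E=\{N\cap S\ne\varnothing\}$ satisfies $\alpha\pi(S)>\mathbb P(E)$. Then $0<\mathbb P(E)<\alpha$. Define $\beta\in(0,1)$ by $\beta+(1-\beta)\mathbb P(E)=\alpha$.

We first consider a limiting design for $H_2$. Its first statistic $\zeta$ is standard normal and independent of $W$. Its later statistics are the $Z_{1,k}$, $k\in S$. At level $\alpha$ it uses the boundary $\bar\Phi^{-1}(\beta)$, followed by the boundaries of $H_1$. At level $\gamma$ it spends $\gamma/\alpha$ times the resulting spent levels. In particular, $\{P_2\le\alpha\}=\{\bar\Phi(\zeta)\le\beta\}\cup E$.

Take the weights $(1-\varepsilon,\varepsilon)$ and put $D=\{(1-\varepsilon)\alpha<P_1\le\alpha\}$. The test rejects on the three disjoint events
$$
\{P_1\le(1-\varepsilon)\alpha\},\qquad D\cap\{P_2\le\alpha\},\qquad\{P_1>\alpha,\ \bar\Phi(\zeta)\le\varepsilon\beta\}.
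$$
Their probabilities are $(1-\varepsilon)\alpha$, $\ \beta\varepsilon\alpha+(1-\beta)\mathbb P(D\cap E)$ and $(1-\alpha)\varepsilon\beta$. The definition of $\pi_k$ gives $\mathbb P(D\cap E)=\varepsilon\alpha\pi(S)+o(\varepsilon)$. The three probabilities therefore add up to
$$
\alpha+\varepsilon(1-\beta)\{\alpha\pi(S)-\mathbb P(E)\}+o(\varepsilon),
$$
which exceeds $\alpha$ for some $\varepsilon>0$. Fix this $\varepsilon$.

In model (1), analyse $H_2$ at a small time $u$ and at the times $u_{1,k}$, $k\in S$, with the same spent levels. As $u\to0$ and $\rho_{12}\to1$, the joint normal law and the boundaries converge to those of the limiting design. So does the rejection probability. ∎

## B Proof of the reduction to initial stages

Fix $\gamma$. The sequence $X_k$ has independent normal increments, and ties have probability zero. For $l\le k\le n$ put
$$
q^-_{lk}=\mathbb P(X_i<X_k\text{ for }l\le i<k),\qquad q^+_{kn}=\mathbb P(X_i<X_k\text{ for }k<i\le n).
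$$
As in the fluctuation theory of random walks, the maximum of $X_l,\dots,X_n$ lies at $k$ with probability $q^-_{lk}q^+_{kn}$. Hence
$$
\sum_{k=l}^nq^-_{lk}q^+_{kn}=1. \tag{7}
$$

*Proof of Lemma 3.* Put $v_k=-b_k'\varphi_{t_k}(b_k)\mathbb P(\tau\ge k\mid W_k=b_k)$. Differentiating $1-a_n=\mathbb P(W_i<b_i\text{ for }i\le n)$ and using the Markov property gives $a_n'=\sum_{k\le n}v_kq^+_{kn}$ for all $n$. This triangular system has unit diagonal. By (7), its unique solution is
$$
v_k=\sum_{l\le k}\alpha_l'q^-_{lk}>0. \tag{8}
$$
Since $\pi_k=v_kq^+_{kK}$, the first formula follows. On $\{\tau=l\}$ we have $A=A_l$, and $A_l$ is independent of this event. Thus $\mathbb P^*(\tau=l,A=k)=\alpha_l\mathbb P(A_l=k)/\gamma$, which gives the second formula. ∎

For $l\le n$ define
$$
G_{ln}=\max_{l\le i\le n}X_i-X_n,\qquad F_n(y)=\mathbb P(\tau>n,\,-X_n\le y).
$$
The measure $dF_n$ has a positive density on $(0,\infty)$ and no mass elsewhere.

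**Lemma 9.** *(a) The law of $G_{ln}$ is $\le_{lr}dF_n$. The same holds for mixtures of these laws over $l\le n$.*

*(b) Under $\mathbb P^*$, the law of $\tau$ given $A=k$ is stochastically nondecreasing in $k$.*

*Proof.* (a) The claim holds for $n=l$ because $G_{ll}=0$. In the step from $n$ to $n+1$, both measures are convolved with the law of $X_n-X_{n+1}$ and restricted to $(0,\infty)$. For $G_{l,n+1}$, the removed mass is then placed at $0$. These operations preserve the order by (F2). Mixing preserves a nonincreasing density ratio.

(b) Fix $n$. We show that $\mathbb P^*(\tau\le n\mid A=k)$ is nonincreasing in $k$. It equals $1$ for $k\le n$. For $k>n$, let $V_k$ have the law of $X_k-X_n$ given $A_n=k$, and put $\Gamma(y)=\sum_{l\le n}\alpha_l\mathbb P(G_{ln}\le y)$. The increments after stage $n$ are independent of the past, so
$$
\frac{\mathbb P^*(\tau\le n,A=k)}{\mathbb P^*(\tau>n,A=k)}=\frac{\mathbb E\,\Gamma(V_k)}{\mathbb E\,F_n(V_k)}. \tag{9}
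$$
By (a), $\Gamma/F_n$ is nonincreasing on $(0,\infty)$.

The variable $V_k$ is the endpoint of the reversed walk $X_k-X_i$, $i=k-1,\dots,n$, conditioned to stay positive. At $i=k$ this walk is at $0$, while the corresponding walk for $k+1$ is positive. From there on, both have the same increment laws and the same restrictions. Hence $V_k\le_{lr}V_{k+1}$ by (F2), and the order persists when both laws are weighted by $F_n$. The ratio (9) is the mean of $\Gamma/F_n$ under the weighted law, so it is nonincreasing in $k$. ∎

*Proof of Theorem 4.* Let $\delta_0\ge0$ be the maximum in the theorem. Clearly $\delta\ge\delta_0$. For the converse we construct a random element of $N$ whose law is close to $\pi$. The construction is a monotone variant of matrix scaling (Sinkhorn, 1967).

*Step 1: selection rules.* Let $L>1$ and $L\ge h_1\ge\dots\ge h_K\ge1$. Put $\bar h_l=\mathbb E\,h_{A_l}$ and $\bar h_{K+1}=0$. Since $A_l\le A_{l+1}$, the sequence $\bar h_l$ is nonincreasing.

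Given $\tau=l$, draw $n\in\{l,\dots,K\}$ with probability $(\bar h_n-\bar h_{n+1})/\bar h_l$, independently of the path. Select the stage at which $X_l,\dots,X_n$ is maximal. This stage belongs to $N$. It equals $k$ with probability $q^-_{lk}y_k/\bar h_l$, where
$$
y_k=\sum_{n\ge k}(\bar h_n-\bar h_{n+1})q^+_{kn}.
$$
These probabilities sum to one, so
$$
\sum_{k\ge l}q^-_{lk}y_k=\bar h_l=\sum_{k\ge l}q^-_{lk}q^+_{kK}h_k\quad\text{for all }l.
$$
The system is triangular with unit diagonal, and hence $y_k=q^+_{kK}h_k$. Under $\mathbb P^*$, the selected stage therefore has the law
$$
\pi^h_k=h_k\,\mathbb E^*[1/\bar h_\tau;\,A=k].
$$
In particular, $\pi^h(S)\le\mathbb P^*(N\cap S\ne\varnothing)$ for all $S$.

*Step 2: a fixed point.* By Lemma 3,
$$
\frac{h_k\pi_k}{\pi_k^h}=\frac{\mathbb E^*[\kappa_\tau\mid A=k]}{\mathbb E^*[1/\bar h_\tau\mid A=k]}.
$$
By Lemma 9(b), the numerator is nonincreasing and the denominator is nondecreasing in $k$. Truncating these ratios to $[1,L]$ thus maps the compact convex set of admissible $h$ continuously into itself. Brouwer's theorem gives a fixed point $h$. At this point, $\pi_k>\pi_k^h$ implies $h_k=L$, and $\pi_k<\pi_k^h$ implies $h_k=1$. With $\Delta=\sum_k(\pi_k-\pi_k^h)_+$ we obtain
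$$
\Delta\log L=\sum_k\pi_k\log h_k-\sum_k\pi_k^h\log h_k. \tag{10}
$$

*Step 3: bounding $\Delta$.* Summation by parts gives
$$
\sum_k\pi_k\log h_k\le\mathbb E^*\log h_\tau+\delta_0\log L.
$$
Jensen's inequality for $x\log x$, applied given $\tau$, and the bound $\bar h_l\ge q^+_{lK}h_l$ give
$$
\sum_k\pi_k^h\log h_k\ge\mathbb E^*\log\bar h_\tau\ge\mathbb E^*\log h_\tau+\mathbb E^*\log q^+_{\tau K}.
$$
The last term is finite and does not depend on $L$. By (10), $\Delta\le\delta_0+O(1/\log L)$. Step 1 shows that $\delta\le\Delta$, and letting $L\to\infty$ completes the proof. ∎

## C Proof of Proposition 6

### C.1 Comparison with continuous monitoring

We use $c>0$ as the parameter. Put $x_k=c-b_k$ and
$$
U_k(x)=a_k+\mathbb P(\tau>k,\,W_k>c-x)=a_k+F_k(x-x_k),
$$
$$
Q_t(y)=\mathbb P(|y+W(t)|\ge c)=\bar\Phi\Big(\frac{c-y}{\sqrt t}\Big)+\bar\Phi\Big(\frac{c+y}{\sqrt t}\Big).
$$
Let $T$ be the time at which $W$ first hits $c$. The reflection principle gives
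$$
Q_t(y_+)=\mathbb P(T\le t\text{ or }W(t)>c-y),
$$
so $Q_t(y_+)$ is the analogue of $U_k$ under continuous monitoring.

On $[0,\infty)$, $Q_t$ increases strictly from $a(\gamma,t)$ to $1$. Its derivatives are
$$
\partial_yQ_t=\varphi_t(c-y)-\varphi_t(c+y),\qquad\partial_cQ_t=-\varphi_t(c-y)-\varphi_t(c+y). \tag{11}
$$
Define $\Omega_t$ by $\partial_cQ_t=\Omega_t(Q_t)$. This function is convex, because
$$
\Omega_t'(Q_t(y))=\frac yt\coth\frac{cy}t-\frac ct
$$
increases in $y\ge0$. Finally, define $y_k(x)\ge0$ by $U_k(x)=Q_{t_k}(y_k(x))$.

The next lemma compares slopes at equal heights, in the manner of the stretching argument of Kolmogorov, Petrovskii and Piskunov. Order comparisons for boundaries with a prescribed first-passage law also appear in Klump and Kolb (2023).

**Lemma 10.** *For each stage $k$, write $Q=Q_{t_k}$.*

*(a) For $x\ne x_k$ and $y=y_k(x)$, we have $\partial_xU_k(x)\ge\partial_yQ(y)$ and $\partial_cU_k(x)\ge\partial_cQ(y)$.*

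*(b) Let $\eta$ be centred normal, and let $\psi\ge0$ be nondecreasing and $1$-Lipschitz. If $\mathbb EU_k(x+\eta)=\mathbb EQ(\psi(\eta))$, then*
$$
\mathbb E[\eta\,U_k(x+\eta)]\ge\mathbb E[\eta\,Q(\psi(\eta))]\quad\text{and}\quad\mathbb E\,\partial_cU_k(x+\eta)\ge\mathbb E\,(\partial_cQ)(\psi(\eta)).
$$

*Proof.* For $x<x_k$ we have $U_k=a_k$ and $y=0$, so (a) holds with equality. It remains to consider $x>x_k$ in (a). We use induction on $k$.

*Part (a) for $k=1$.* Here $U_1(x)=\bar\Phi((c-x)/\sqrt{t_1})=p_1+p_2$, where $p_1,p_2$ are the two summands of $Q(y)$. With $J=\varphi\circ\Phi^{-1}$, the claim reads
$$
J(p_1)-J(p_2)\le J(p_1+p_2)\le J(p_1)+J(p_2).
$$
The function $J$ is concave with $J(0)=0$, hence subadditive. This is the second inequality. The first follows from $J(p)=J(1-p)$ and $J(1-p_1)\le J(1-p_1-p_2)+J(p_2)$.

*Part (a) implies part (b).* The continuous function $y_k$ vanishes up to $x_k$ and, by (a), has slope at least $1$ afterwards. Hence
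$$
D(\eta)=U_k(x+\eta)-Q(\psi(\eta))
$$
changes sign at most once, from $-$ to $+$. It has mean zero, so (F5) gives the first inequality. By (a) and convexity,
$$
\partial_cU_k(x+\eta)\ge\Omega_{t_k}(U_k(x+\eta))\ge(\partial_cQ)(\psi(\eta))+\Omega_{t_k}'\big(Q(\psi(\eta))\big)D(\eta).
$$
The last term has nonnegative mean, again by (F5).

*Part (b) for $k$ implies part (a) for $k+1$.* Let $\eta\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=t_{k+1}-t_k$. Let $x>x_{k+1}$ and $y=y_{k+1}(x)$. The definitions give
$$
U_{k+1}(x)=\mathbb EU_k(x+\eta),\qquad Q_{t_{k+1}}(y)=\mathbb EQ(|y+\eta|).
$$
Both identities may be differentiated under the expectation, because the integrands are Lipschitz in their argument and, locally uniformly, in $c$. By (F3), $|y+\eta|$ has the law of $\psi(\eta)$ for a function $\psi$ as in (b). The second inequality of (b) gives $\partial_cU_{k+1}(x)\ge\partial_cQ_{t_{k+1}}(y)$. The first, together with Gaussian integration by parts, gives
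$$
\sigma^2\partial_xU_{k+1}(x)\ge\mathbb E[\eta\,Q(\psi(\eta))]\ge\mathbb E[\eta\,Q(|y+\eta|)]=\sigma^2\partial_yQ_{t_{k+1}}(y).
$$
The middle step is the rearrangement inequality: for given marginal laws, the expected product is largest under the monotone coupling. ∎

*Proof of Proposition 6(a).* The smooth function $\tilde U(x)=a_{k-1}+\mathbb P(\tau\ge k,W_k>c-x)$ agrees with $U_k$ for $x\ge x_k$. It satisfies $\tilde U(x_k)=a_k$ and $\partial_x\tilde U>0$. Letting $x\downarrow x_k$ in Lemma 10(a) gives $\partial_c\tilde U(x_k)\ge da_k/dc$. Differentiating $\tilde U(x_k)=a_k$ now shows that $dx_k/dc\le0$, that is, $db_k/dc\ge1$. ∎

### C.2 The bound for the initial stages

*Proof of Proposition 6(b).* Put $t=t_n$ and $\sigma=\sqrt{1-t}$, and let $M=\max_{i>n}X_i-X_n$. Let $G$ have the mixture of the laws of $G_{ln}$, $l\le n$, with weights $\alpha_l'/a_n'$. Let $\eta\sim\mathcal N(0,\sigma^2)$, and take $M$, $G$ and $\eta$ independent. Since $A_l\le n$ if and only if $M<G_{ln}$, Lemma 3 gives
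$$
\pi_1+\dots+\pi_n=a_n'\,\mathbb P(M<G).
$$
We must show that $\mathbb P(M<G)\le\max\{t,1/2\}$.

*Step 1: replacing the later analyses by one.* We have $\mathbb EF_n(M)=\gamma-a_n$. Choose $z$ with $\mathbb EF_n(z+\eta)=\gamma-a_n$. By (F3), $M$ has the law of a nondecreasing $1$-Lipschitz function of $\eta$. Hence the continuous function
$$
g(y)=\mathbb P(M>y)-\mathbb P(z+\eta>y)
$$
changes sign at most once, from $+$ to $-$. Also $\int g\,dF_n=0$, which forces $g(0)\ge0$. By Lemma 9(a), the law of $G$ consists of an atom at $0$ and a nonincreasing density with respect to $dF_n$. Thus (F5) gives $\mathbb Eg(G)\ge0$, that is,
$$
\mathbb P(M<G)\le\mathbb P(z+\eta<G). \tag{12}
$$

*Step 2: replacing the earlier analyses by continuous monitoring.* For fixed $w<b_n$, differentiate as in the proof of Lemma 3 and insert (8):
$$
\begin{aligned}
-\partial_\gamma\mathbb P(\tau>n,W_n>w)&=\sum_{k\le n}v_k\,\mathbb P(X_i<X_k\text{ for }k<i\le n,\ X_k-X_n<b_n-w)\\
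&=a_n'\,\mathbb P(G<b_n-w).
\end{aligned}
$$
The operator $\partial_c+\partial_x$ keeps $w=c-x$ fixed, and $da_n/dc=-2\varphi_t(c)$. For $x>x_n$ we therefore have
$$
-(\partial_c+\partial_x)U_n(x)=2\varphi_t(c)\,\mathbb P(G>x-x_n). \tag{13}
$$
The identity also holds for $x<x_n$, where $U_n=a_n$.

Choose $d$ such that $Y=(d+\eta)_+$ satisfies $\mathbb EQ_t(Y)=\gamma$. Since $\mathbb EU_n(x_n+z+\eta)=\gamma$, Lemma 10(b) applies with $\psi(\eta)=Y$. Integrating its first inequality by parts, with $\partial_yQ_t(0)=0$, and adding the second gives
$$
\mathbb E(\partial_c+\partial_x)U_n(x_n+z+\eta)\ge\mathbb E(\partial_c+\partial_y)Q_t(Y)=-2\,\mathbb E\varphi_t(c+Y),
$$
where the last step uses (11). With (12) and (13) we obtain
$$
\mathbb P(M<G)\le\frac{\mathbb E\varphi_t(c+Y)}{\varphi_t(c)}\le\mathbb Ee^{-cY/t}.
$$
The right-hand side depends only on $c$ and $t$. Note that $d\ge0$, because $\mathbb EQ_t(\eta_+)\le\mathbb EQ_t(|\eta|)=\gamma$. Also $c\ge c_0=\bar\Phi^{-1}(0.025)>1.959$.

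*Step 3: the case $t\ge3/4$.* Put $\beta=c\sigma/t$. By (F4), $\Lambda(\beta)\ge\sqrt{2/\pi}+2\beta/\pi$. Since $d\ge0$,
$$
\mathbb Ee^{-cY/t}\le\frac12+\frac1{\sqrt{2\pi}\,\Lambda(\beta)}\le\frac12+\frac1{2(1+\sqrt{2/\pi}\,\beta)}.
$$
This is at most $t$ if and only if $\sqrt{2/\pi}\,c\,(2t-1)\ge2t\sqrt{1-t}$. For $t\ge3/4$, the left side exceeds $0.78$ and the right side is at most $0.75$.

*Step 4: the case $t\le3/4$.* Let $V$ be standard exponential and independent of $\eta$. Then $\mathbb Ee^{-cY/t}=\mathbb P(tV/c>d+\eta)$. On $[0,\infty)$, the function
$$
\chi(x)=\mathbb P(V-1>x)-\mathbb P(V-1<-x)
$$
equals $2\cosh(x)/e-1$ for $x\le1$ and is positive for $x>1$. It thus changes sign once, from $-$ to $+$, and its integral is $\mathbb E(V-1)=0$. Since $|\eta|$ has a decreasing density, (F5) gives
$$
\mathbb P\big(t(V-1)/c>\eta\big)=\tfrac12+\tfrac12\mathbb E\chi(c|\eta|/t)\le\tfrac12.
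$$
The density of $\eta$ is at most $1/(\sqrt{2\pi}\sigma)$, and $\sqrt{2\pi}\,\sigma c>2.4$. Consequently,
$$
\mathbb Ee^{-cY/t}\le\frac12+\frac{(t-cd)_+}{2.4}. \tag{14}
$$

It remains to bound $cd$ from below. Put $r=a(\gamma,t)/\gamma$. Since $d\ge0$,
$$
\gamma=\mathbb P(T\le t\text{ or }W(1)>c-d)\le\bar\Phi(c-d)+a(\gamma,t)/2.
$$
Thus $(2-r)\bar\Phi(c)\le\bar\Phi(c-d)\le\bar\Phi(c)e^{d\Lambda(c)}$, and hence
$$
cd\ge\frac{c}{\Lambda(c)}\log(2-r)\ge0.838\log(2-r).
$$
The ratio $r=\bar\Phi(c/\sqrt t)/\bar\Phi(c)$ increases in $t$ and decreases in $c$. Evaluating it at $c_0$ and at the right endpoint of each range gives the following bounds.

| range of $t$ | $r$ at most | $cd$ at least |
|---|---|---|
| $(0,\,0.55]$ | $0.165$ | $0.50$ |
| $[0.55,\,0.65]$ | $0.302$ | $0.44$ |
| $[0.65,\,0.75]$ | $0.473$ | $0.35$ |

In each range, $(t-cd)_+\le2.4\,(t-1/2)_+$. By (14), $\mathbb Ee^{-cY/t}\le\max\{t,1/2\}$, which completes the proof. ∎
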